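\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal regularity in quadratically regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport in $\RR^d$ with a quadratic penalty on the transport plan, and ask how smooth the dual solutions are for a fixed regularization parameter. The positive part in the optimality system makes the plans sparse, but it also limits smoothness: in dimension one, dual solutions are known to be $C^{1,1}$ and in general not $C^2$.

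We show that the number of derivatives grows with the dimension. For the quadratic cost, smooth positive marginals on convex domains and small regularization, dual solutions belong to the Sobolev space $H^s$ if and only if $s<d/2+2$. Moreover, the domains split into layers, and the critical exponent rises by exactly $(d+1)/2$ from one layer to the next. The regularity statement extends to costs that satisfy the Ma--Trudinger--Wang condition, which we show forces the boundary of a thin support to have nonvanishing rotational curvature. For arbitrary nondegenerate costs, domains and regularization parameters we obtain all $s<d/2+1$. Consequently, Galerkin discretizations with $N$ unknowns approximate the plan faster than $N^{-1/2}$ in every dimension.
\end{abstract}

\section{Introduction}

This paper is about the dual solutions of the quadratically regularized Kantorovich problem. Let $\Omega_1,\Omega_2\subset\RR^d$ be compact and put $\Omega=\Omega_1\times\Omega_2$. We are given reference measures $\lambda_i=w_i\dd x$ on $\Omega_i$, probability measures $\rho_i\lambda_i$ as marginals, a cost $c$ and a parameter $\gamma>0$. The problem reads
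\begin{equation}\label{primal}
\min_{\pi\ge0}\int_\Omega\Big(c\pi+\frac\gamma2\pi^2\Big)\dd(\lambda_1\otimes\lambda_2)
\quad\text{s.t.}\quad \int\pi\dd\lambda_2=\rho_1,\quad\int\pi\dd\lambda_1=\rho_2 .
\end{equation}
Its optimality system is $\pi=\xi_+/\gamma$, where $\xi(x,y)=\alpha(x)+\beta(y)-c(x,y)$ and
\begin{equation}\label{system}
\int\xi(x,y)_+\dd\lambda_2(y)=\gamma\rho_1(x),\qquad
\int\xi(x,y)_+\dd\lambda_1(x)=\gamma\rho_2(y).
\end{equation}
After work on the discrete problem \cite{BSR,ES}, Lorenz, Manns and Meyer \cite{LMM} treated Lebesgue reference measures, $w_i=1_{\Omega_i}$, and proved that dual solutions $\alpha,\beta$ exist in $L^2$. Most later work uses the marginals as reference measures, that is $\rho_i=1$; for existence in this case see \cite{Nutz}. We cover both versions. The set $\{\xi=0\}$, which delimits the support of the plan, is called the free boundary.

With entropic regularization, dual solutions are as smooth as the cost. In particular they have more than $d/2$ derivatives, which is the source of convergence rates that do not deteriorate with the dimension \cite{Gen}. Quadratic regularization has been thought to trade this property for sparsity, see e.g.\ the discussion in \cite{PL}. For the quadratic cost and $\rho_i=1$, dual solutions are $C^{1,1}$ under suitable assumptions on the marginals \cite{GBN}, and for $d=1$ their second derivatives jump \cite{GN1d}. There is by now a detailed theory of the support and of second derivative bounds as $\gamma\to0$, see \cite{WX,GK,GGK} and, for results up to the boundary, \cite{GNI,GNII,CKX}. We are not aware of any result that goes beyond second derivatives up to the boundary, or whose order grows with $d$.

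In this work we keep $\gamma$ fixed and determine the Sobolev regularity. For every smooth nondegenerate cost, dual solutions lie in $H^s$ for $s<d/2+1$ (Theorem~\ref{thm:general}). Next, we show that they gain any number of derivatives below $(d+3)/2$ over the weights $w_i$, extended by zero (Theorem~\ref{thm:gain}). This holds for all $\gamma$ and all domains if the cost is quadratic and $\rho_i=1$. It also holds for general smooth $\rho_i$ and Ma--Trudinger--Wang costs once the support is thin. Weights that jump at the boundary of a Lipschitz domain thus give all $s<d/2+2$.

For the quadratic cost, smooth positive data on convex domains and small $\gamma$, we prove that the exponent $d/2+2$ is never attained, and we find the exact exponents in the interior as well (Theorem~\ref{thm:main}). The value has a simple origin. When a section of the support protrudes by $t$ beyond the boundary, the integral in \eqref{system} loses a cap of size $t^{(d+3)/2}$, and $t_+^{(d+3)/2}$ is locally in $H^s$ precisely for $s<d/2+2$.

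The proofs use ideas from harmonic analysis: H\"ormander's estimate for oscillatory integrals \cite{Hor}, the rotational curvature of Phong and Stein \cite{PS}, decompositions at the square root of the wavelength as in \cite{SSS,Smith}, and linearization in the manner of Bony \cite{Bony}. The usual smoothing theorems for Radon transforms require a smooth hypersurface, whereas ours is defined by the unknowns. We therefore prove the estimate we need directly. The geometric fact that makes it applicable is that \eqref{system} itself forces the rotational curvature to be nonzero.

Section~\ref{sec:reg} contains the regularity theorems and Section~\ref{sec:sing} locates the singularities. In Section~\ref{sec:disc} we deduce discretization error estimates and give an example showing that the exponent $d/2+1$ is sharp in its setting.

\paragraph{Notation.}
We write $t_+=\max(t,0)$, $t_-=(-t)_+$ and $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$. The partial gradients of $\xi$ are $\xi_x,\xi_y$, and $c_{xy}=(\partial_{x_i}\partial_{y_j}c)_{ij}$. The quadratic cost is $|x-y|^2/2$. A convex body is a compact convex set with nonempty interior. A property holds \emph{near} a set if it holds on some open neighborhood of it; for membership in $H^s$ the neighborhood may depend on $s$. We use $\hat f(\omega)=\int e^{-\ii\omega\cdot u}f(u)\dd u$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that may depend on the data, including $\gamma$, unless stated otherwise.

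\section{Regularity of dual solutions}\label{sec:reg}

The following assumption is in force throughout Sections~\ref{sec:reg} and~\ref{sec:sing}.

\begin{assumption}\label{A1}
The cost belongs to $C^\infty(\RR^d\times\RR^d)$ and $\rho_1,\rho_2\in C^\infty(\RR^d)$ are positive. The weights $w_i\in L^\infty(\RR^d)$ are nonnegative and vanish outside $\Omega_i$. The pair $(\alpha,\beta)\in L^1(\lambda_1)\times L^1(\lambda_2)$ solves \eqref{system} almost everywhere.
\end{assumption}

\subsection{Arbitrary domains and nondegenerate costs}

We first study one of the two equations by itself. Let $w\in L^\infty(\RR^d)$ be nonnegative, nonzero and compactly supported, put $\lambda=w\dd y$, and let $\beta\in L^1(\lambda)$. For each $x\in\RR^d$ there is a unique number $\alpha(x)$ with
\[
\int\big(\alpha(x)+\beta(y)-c(x,y)\big)_+\dd\lambda(y)=\gamma\rho_1(x).
\]
We call $\alpha$ the \emph{transform} of $(\beta,w)$. It is a half step of the nonlinear Gauss--Seidel method of \cite{LMM}. With $\xi=\alpha\oplus\beta-c$ we set
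\[
P_x=\{y\in\supp w:\xi(x,y)>0\},\qquad \Sigma_x=\{y\in\supp w:\xi(x,y)=0\}.
\]
Each dual solution agrees almost everywhere with the transform of the other. We use these representatives, so that \eqref{system} holds at every point of $\RR^d$. Every statement about $\alpha$ has a counterpart for $\beta$, which we use without comment.

\begin{lemma}\label{lem:basic}
Let $\alpha$ be the transform of $(\beta,w)$.
\begin{enumerate}
\item For every bounded set $U$ there is $a_0>0$ with $\lambda\{\xi(x,\cdot)>a_0\}\ge a_0$ for all $x\in U$. The function $\alpha$ is locally Lipschitz, and at each point of differentiability
\begin{equation}\label{grad}
\nabla\alpha(x)=\frac1{\lambda(P_x)}\Big(\gamma\nabla\rho_1(x)+\int_{P_x}\nabla_xc(x,y)\dd\lambda(y)\Big).
\end{equation}
\item If $\lambda(\Sigma_x)=0$ for all $x$ in an open set, then $\alpha$ is $C^1$ there.
\item If $\beta$ is $C^1$ near $\supp w$ and $\xi_y(x_0,\cdot)\ne0$ on $\Sigma_{x_0}$, then $\alpha$ is $C^{1,1}$ near $x_0$.
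\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto\int(t+\beta)_+\dd\lambda$ has the limits $0$ and $\infty$ at $\mp\infty$. Hence $\alpha$ is bounded on $U$, and $\xi_+\le C+|\beta|$ on $U\times\supp w$. For small $a>0$, the integral of $C+|\beta|$ over $\{\xi(x,\cdot)>a\}$ is at least $\gamma\rho_1(x)-a\lambda(\RR^d)\ge\gamma\inf_U\rho_1/2$. Absolute continuity of the integral gives $a_0$. Next,
\begin{equation}\label{basic}
\int_{P_x}\xi(x',y)\dd\lambda(y)\le\int_{P_x}\xi(x',y)_+\dd\lambda(y)\le\gamma\rho_1(x'),
\end{equation}
with equality for $x'=x$. Therefore
\begin{equation}\label{lip}
\lambda(P_x)\big(\alpha(x')-\alpha(x)\big)\le\gamma\big(\rho_1(x')-\rho_1(x)\big)+\int_{P_x}\big(c(x',y)-c(x,y)\big)\dd\lambda(y).
\end{equation}
This implies the Lipschitz property and \eqref{grad}.

Under the hypothesis of the second point, the right hand side of \eqref{grad} is continuous by dominated convergence. Under that of the third, $\lambda\{|\xi(x,\cdot)|\le t\}\lesssim t$ uniformly for $x$ near $x_0$. So the symmetric difference of $P_x$ and $P_{x'}$ has measure $O(|x-x'|)$, and the right hand side of \eqref{grad} is Lipschitz.
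\end{proof}

The next lemma reduces regularity to a linear estimate. Let $\mathcal K$ be the set of Schwartz functions $\kappa$ on $\RR$ for which $\hat\kappa$ has compact support in $\RR\setminus\{0\}$. For $\kappa\in\mathcal K$ and $h>0$ put
\[
K_hf(x)=\int\kappa\big(\xi(x,y)/h\big)f(y)\dd y .
\]

\begin{lemma}\label{lem:crit}
Let $\alpha$ be the transform of $(\beta,w)$, let $U$ be bounded and open, and let $\sigma>0$. If $\|K_hw\|_{L^2(U)}=O(h^\sigma)$ as $h\to0$ for every $\kappa\in\mathcal K$, then $\alpha\in H^s_\loc(U)$ for all $s<\sigma+1$.
\end{lemma}

\begin{proof}
We smooth the positive part in a way that keeps the equation solvable. Take an even Schwartz function $\theta_0\ge0$ with integral one and $\hat\theta_0\in C_c^\infty(\RR)$, and an even $\chi\in C_c^\infty(\RR)$ that equals one near $0$. Define $\theta$ by $\hat\theta=\hat\theta_0+(1-\hat\theta_0)\chi(\cdot/\epsilon)$, and put $p(t)=\int(t-u)_+\theta(u)\dd u$. Then $p'$ is the primitive of $\theta$. It differs from the nonnegative primitive of $\theta_0$ by at most
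\[
\int|1-\hat\theta_0(\omega)|\,|\chi(\omega/\epsilon)|\,|\omega|^{-1}\dd\omega=O(\epsilon).
\]
We fix $\epsilon$ such that $p'\ge-a_0/(4\lambda(\RR^d))$, with $a_0$ from Lemma~\ref{lem:basic}. The function $p(t)-t_+$ and all derivatives of $p$ are bounded. Since $\hat\theta=1$ near $0$, the function $\kappa(t)=p(t)-2p(t/2)$ belongs to $\mathcal K$; its Fourier transform is $(\hat\theta(2\omega)-\hat\theta(\omega))/\omega^2$.

Set
\[
G_h(x,t)=\int h\,p\Big(\frac{t+\beta(y)-c(x,y)}h\Big)\dd\lambda(y)-\gamma\rho_1(x).
\]
Then $G_h(x,\alpha(x))=O(h)$ uniformly, and $(G_h-G_{2h})(x,\alpha(x))=hK_hw(x)$. Summing over $h/2,h/4,\dots$ gives
\[
\|G_h(\cdot,\alpha(\cdot))\|_{L^2(U)}\lesssim h^{\sigma+1}.
\]
For $x\in U$, $|t-\alpha(x)|\le a_0/2$ and small $h$ we have $\partial_tG_h\ge a_0/2-a_0/4$, because $p'\to1$ at $+\infty$. So $G_h(x,\cdot)$ has exactly one zero $\alpha_h(x)$ in this interval, and $\|\alpha_h-\alpha\|_{L^2(U)}\lesssim h^{\sigma+1}$. The derivatives of $G_h$ of order $k\ge1$ are $O(h^{1-k})$. By implicit differentiation and induction, the same is true for $\alpha_h$.

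Let $\phi\in C_c^\infty(U)$ and $0\le s<k$. Interpolation between $L^2$ and $H^k$ yields
\[
\|\phi(\alpha_h-\alpha_{2h})\|_{H^s}\lesssim h^{(\sigma+1)(1-s/k)-s}.
\]
If $s<\sigma+1$, the exponent is positive for large $k$, and we can sum over dyadic $h$.
\end{proof}

Because $\alpha$ and $\beta$ enter $\xi$ additively, they appear in the Fourier representation of $K_h$ only as factors of modulus one. This already gives more than $d/2$ derivatives.

\begin{theorem}\label{thm:general}
Suppose that $\det c_{xy}\ne0$ on $\Omega$. Then, for every $\beta\in L^1(\lambda_2)$, the transform of $(\beta,w_2)$ belongs to $H^s$ near $\Omega_1$ for all $s<d/2+1$. In particular, dual solutions have this regularity for every $\gamma>0$.
\end{theorem}

\begin{proof}
Choose a bounded open $U\supset\Omega_1$ with $\det c_{xy}\ne0$ on $\overline U\times\Omega_2$. H\"ormander's theorem \cite{Hor}, see also \cite[Ch.~IX, \S1.1]{Stein}, states that then
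\[
\Big\|\int_{\Omega_2}e^{-\ii\omega c(\cdot,y)}f(y)\dd y\Big\|_{L^2(U)}\lesssim|\omega|^{-d/2}\|f\|_{L^2}\qquad(|\omega|\ge1).
\]
For the quadratic cost this is Plancherel's theorem. Now
\[
K_hw_2(x)=\frac1{2\pi}\int\hat\kappa(\omega)\,e^{\ii\omega\alpha(x)/h}\int e^{-\ii\omega c(x,y)/h}\,e^{\ii\omega\beta(y)/h}w_2(y)\dd y\dd\omega .
\]
By Minkowski's inequality $\|K_hw_2\|_{L^2(U)}\lesssim h^{d/2}$, and Lemma~\ref{lem:crit} applies.
\end{proof}

To reach the exponent $d/2+2$ we proceed in three steps:
\begin{enumerate}
\item We show that the free boundary has nonzero rotational curvature, see Proposition~\ref{prop:curv}.
\item Curvature makes the different frequencies $\omega$ above almost orthogonal. This gains half a derivative, see Proposition~\ref{prop:op}.
\item We show that $K_hw$ only sees the high frequencies of $w$ and $\beta$. This adds the smoothness of $w$, see Proposition~\ref{prop:local}.
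\end{enumerate}

\subsection{Curvature of the free boundary}

The rotational curvature of $\xi$ is
\[
J=\det\begin{pmatrix}-c_{xy}&\xi_x\\ \xi_y^T&0\end{pmatrix}
=\det(-c_{xy})\;\xi_y\cdot c_{xy}^{-1}\xi_x .
\]
We relate it to the weak Ma--Trudinger--Wang condition \cite{MTW}, which we use in the formulation of \cite{KM}. Let $\det c_{xy}\ne0$, and let $x_s,y_t$ be curves for which $s\mapsto\nabla_yc(x_s,y_0)$ is affine. Then $\mathfrak S=\partial_s^2\partial_t^2c(x_s,y_t)|_{s=t=0}$ is a biquadratic form in the velocities $(\dot x,\dot y)$, with coefficients that are smooth in $(x_0,y_0)$. We say that $c$ satisfies (MTW) if, near $\Omega$, we have $\det c_{xy}\ne0$ and $\mathfrak S(\dot x,\dot y)\le0$ whenever $\dot x\cdot c_{xy}\dot y=0$. Splitting off the component of $\dot x$ along $c_{xy}\dot y$, we then find
\begin{equation}\label{mtw}
\mathfrak S(\dot x,\dot y)\le C\,|\dot x\cdot c_{xy}\dot y|\,|\dot x|\,|\dot y|\qquad\text{for all }\dot x,\dot y.
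\end{equation}
The quadratic cost satisfies (MTW) with $\mathfrak S=0$. For points $x,x',y,y'$ define
\begin{align*}
\Delta&=c(x',y')+c(x,y)-c(x',y)-c(x,y'),\\
L&=\big(\nabla_yc(x',y)-\nabla_yc(x,y)\big)\cdot c_{xy}(x,y)^{-1}\big(\nabla_xc(x,y')-\nabla_xc(x,y)\big).
\end{align*}
For the quadratic cost, $L=\Delta$. The following substitute comes from a known differential inequality, see \cite{KM} and \cite[Ch.~12]{Villani}. We include the short argument.

\begin{lemma}\label{lem:mtw}
Let $c$ satisfy (MTW). There is a constant $C$ such that $L\ge\Delta-C\epsilon|\Delta|$ for all small $\epsilon$, all $(x,y)$ near $\Omega$, and all $x',y'$ with $|x'-x|,|y'-y|\le\epsilon$.
\end{lemma}

\begin{proof}
By the inverse function theorem there is a curve $y_t$, $0\le t\le1$, from $y$ to $y'$ with speed $O(\epsilon)$ along which $\nabla_xc(x,y_t)$ is affine. For $g(t)=c(x',y_t)-c(x,y_t)$ we have $g(1)-g(0)=\Delta$ and $g'(0)=L$.

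Fix $t$ and join $x$ to $x'$ by a curve $x_s$ with speed $O(\epsilon)$ along which $\nabla_yc(x_s,y_t)$ is affine. Keeping this curve fixed, let $\phi(s)=\partial_t^2c(x_s,y_t)$. Then
\[
\phi(1)-\phi(0)=g''(t),\quad\phi'(0)=0,\quad\phi''(s)=\mathfrak S(\dot x_s,\dot y_t),\quad\dot x_s\cdot c_{xy}\dot y_t=g'(t).
\]
So \eqref{mtw} gives $g''\le C\epsilon|g'|$. Integration yields $\Delta\le L+C'\epsilon|L|$, and the claim follows by distinguishing the signs of $L$.
\end{proof}

For $x\in\Omega_1$ and $y\in\Omega_2$ we define the sections
\[
S_x=\{y'\in\Omega_2:\xi(x,y')\ge0\},\qquad S^y=\{x'\in\Omega_1:\xi(x',y)\ge0\}.
\]
Let $\eta$ be the supremum of the values of $\xi$ on $\Omega$ and of the diameters of all sections. It measures how thin the support is.

\begin{assumption}\label{A2}
One of the following holds.
\begin{enumerate}
\item[(a)] The cost is quadratic and $\rho_1=\rho_2=1$.
\item[(b)] The cost satisfies (MTW) and $\eta<\eta_0$. Here $\eta_0>0$ depends only on $c$, $\rho_i$ and $\Omega_i$, and is fixed in the next proof.
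\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:curv}
Under Assumption~\ref{A2}, the dual solutions are $C^{1,1}$ near $\Omega_1$ and $\Omega_2$, and $J\ne0$ at every zero $(x,y)\in\Omega$ of $\xi$. For the quadratic cost we have in addition
\begin{equation}\label{inward}
\xi_y(x,y)\cdot(\bar y-y)>0
\end{equation}
at these points, where $\bar y$ is the $\lambda_2$-barycenter of $P_x$.
\end{proposition}

\begin{proof}
Let $(x,y)$ be a zero of $\xi$ in a small neighborhood of $\Omega$, and let $P^y=\{x'\in\supp w_1:\xi(x',y)>0\}$. Denote by $\langle\cdot\rangle$ the average over $(x',y')\in P^y\times P_x$ with respect to $\lambda_1\otimes\lambda_2$. Put
\begin{align*}
A&=\langle\xi(x,y')\rangle=\frac{\gamma\rho_1(x)}{\lambda_2(P_x)},&
a&=\langle\nabla_xc(x,y')-\nabla_xc(x,y)\rangle,\\
B&=\langle\xi(x',y)\rangle=\frac{\gamma\rho_2(y)}{\lambda_1(P^y)},&
b&=\langle\nabla_yc(x',y)-\nabla_yc(x,y)\rangle,
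\end{align*}
and $u=a+A\nabla\log\rho_1(x)$, $v=b+B\nabla\log\rho_2(y)$. By \eqref{grad}, $u=\xi_x$ if $\alpha$ is differentiable at $x$, and $v=\xi_y$ if $\beta$ is differentiable at $y$.

In case (b), compactness lets us choose the neighborhood so small that $A$, $B$, $|x'-x|$ and $|y'-y|$ are at most $\eta_0$. Put $\epsilon=\eta_0$ in case (b) and $\epsilon=0$ in case (a). The constants $C$ below depend only on $c,\rho_i,\Omega_i$.

By \eqref{basic}, the average of $\xi(x',\cdot)_+$ over $P_x$ is at most $A\rho_1(x')/\rho_1(x)$. Together with the symmetric bound, this gives
\[
Z:=\langle\xi(x',y')_+\rangle\le(1+C\epsilon)\min(A,B).
\]
Since $\xi(x,y)=0$, we have
\[
\Delta=\xi(x',y)+\xi(x,y')-\xi(x',y'),
\]
and the first two terms are positive. Hence $\langle\Delta\rangle\ge A+B-Z$ and $\langle\Delta_-\rangle\le Z$. We average the inequality of Lemma~\ref{lem:mtw}, or the identity $L=\Delta$ in case (a), and use $|\Delta|=\Delta+2\Delta_-$. The result is
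\[
b\cdot c_{xy}^{-1}a=\langle L\rangle\ge(1-C\epsilon)\max(A,B).
\]
Replacing $a$ by $u$, or $b$ by $v$, or both, changes the left hand side by at most $C\epsilon\max(A,B)$. For small enough $\eta_0$ we conclude that
\begin{equation}\label{positive}
v\cdot c_{xy}^{-1}u>0\qquad\text{and}\qquad v\cdot c_{xy}^{-1}a>0 .
\end{equation}

In particular $v\ne0$. The gradient of a Lipschitz function vanishes almost everywhere on a level set, so $\Sigma_x$ is a null set for every $x$ near $\Omega_1$. By Lemma~\ref{lem:basic}, $\alpha$ is $C^1$ near $\Omega_1$, and likewise $\beta$ near $\Omega_2$. The third point of that lemma now gives $C^{1,1}$. The first inequality in \eqref{positive} says that $J\ne0$. For the quadratic cost $c_{xy}^{-1}a=\bar y-y$, so the second one is \eqref{inward}.
\end{proof}

The smallness condition in (b) is met for small $\gamma$ when the unregularized problem is solved by a homeomorphism, in the following sense.

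\begin{lemma}\label{lem:small}
Let $\Omega_i=\supp\lambda_i$. Suppose that, for every pair of continuous solutions $(\alpha_0,\beta_0)$ of the unregularized dual problem, the set $\{\alpha_0\oplus\beta_0=c\}\subset\Omega$ is the graph of a bijection $\Omega_1\to\Omega_2$. Then $\eta\to0$ as $\gamma\to0$. Moreover, every sequence $\gamma\to0$ has a subsequence for which there is a homeomorphism $T:\Omega_1\to\Omega_2$ such that $\{\xi\ge0\}\cap\Omega$ eventually lies in any given neighborhood of its graph.
\end{lemma}

\begin{proof}
Let $M=\max_\Omega\xi$. Since $\gamma\rho_1(x)\le M\lambda_2(P_x)$ on $\Omega_1$, inequality \eqref{lip} and its counterpart show that $\xi$ is Lipschitz on $\Omega$ with constant $C(1+M)$, where $C$ is independent of $\gamma$. If $M\ge\delta$, then $\xi\ge\delta/2$ within a distance depending only on $\delta$ of a maximum point. By \eqref{system}, $\gamma$ is then bounded below in terms of $\delta$. Thus $M\to0$.

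Along a subsequence, $\xi$ converges uniformly on $\Omega$ to some $\xi_0=\alpha_0\oplus\beta_0-c\le0$, and the plans converge weakly to a coupling concentrated on $\{\xi_0=0\}$. So $(\alpha_0,\beta_0)$ is optimal, and $\{\xi_0=0\}$ is the graph of a bijection $T$. As the graph is compact, $T$ is a homeomorphism. Uniform convergence gives the remaining claims.
\end{proof}

\begin{remark}\label{rem:caff}
The hypothesis of Lemma~\ref{lem:small} holds for the quadratic cost if the $\Omega_i$ are convex bodies on which the marginal densities are bounded above and away from zero. Indeed, by Caffarelli's boundary regularity theory \cite{Caf}, see also \cite{JS}, the Brenier potentials $|\cdot|^2/2-\alpha_0$ and $|\cdot|^2/2-\beta_0$ are then strictly convex on the closed bodies.
\end{remark}

\subsection{Gain of $(d+3)/2$ derivatives}

The next estimate is classical for smooth $\xi$. We need it when $\alpha$ and $\beta$ are only $C^{1,1}$.

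\begin{proposition}\label{prop:op}
Let $X,Y\subset\RR^d$ be compact, let $\alpha$ and $\beta$ be $C^{1,1}$ near $X$ and $Y$, and suppose that $\xi=\alpha\oplus\beta-c$ has $J\ne0$ on $X\times Y$. Then, for $\kappa\in\mathcal K$ and small $h$,
\[
\Big\|\int_Y\kappa\Big(\frac{\xi(\cdot,y)}h+g(y)\Big)f(y)\dd y\Big\|_{L^2(X)}\lesssim h^{(d+1)/2}\|f\|_{L^2(Y)},
\]
uniformly over all measurable $g:Y\to[-1,1]$.
\end{proposition}

\begin{proof}
Put $r=\sqrt h$. A grid of cubes of side $r$ cuts $X$ and $Y$ into nonempty pieces $X_i$ and $Y_j$. Choose $x_i\in X_i$ and $y_j\in Y_j$. Write $i\sim j$ if $|\xi(x_i,y_j)|\le C_1r$, where $C_1$ is so large that $|\xi|\ge r$ on $X_i\times Y_j$ for all other pairs. On those other pairs the kernel is $O(h^N)$ for every $N$, so we discard them. Let $p_{ij}=\xi_x(x_i,y_j)$ and $q_{ij}=\xi_y(x_i,y_j)$, and choose a set $\Lambda=\{\omega:R^{-1}\le|\omega|\le R\}$ that contains $\supp\hat\kappa$.

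We first claim that, for every $i$ and every $F\in L^2$ supported in $[-1,1]^d$,
\begin{equation}\label{bessel}
\sum_{j:\,i\sim j}\int_\Lambda|\hat F(\omega p_{ij}/r)|^2\dd\omega\lesssim r\|F\|_{L^2}^2 .
\end{equation}
The left hand side is $\int|\hat F|^2\dd\nu$ for a measure $\nu$ on $\RR^d$. The support condition gives $|\hat F|^2\lesssim|\hat F|^2*(1+|\cdot|)^{-d-1}$, so it suffices to show that every unit ball has $\nu$-measure $O(r)$.

Consider the map
\[
\Theta(y,\omega)=\big(\omega\,\xi_x(x_i,y),\ \xi(x_i,y)\big)\in\RR^{d+1}
\]
on $Y'\times\Lambda$, where $Y'$ is a small compact neighborhood of $Y$. Its Jacobian determinant is $\omega^{d-1}J$. Its derivative is uniformly continuous and uniformly invertible, so $\Theta$ is injective on balls of a fixed radius. Hence $|\Theta^{-1}(E)|\lesssim|E|$ for Borel sets $E$, uniformly in $i$. Suppose that $i\sim j$ and $|\omega p_{ij}/r-z|\le1$. Then $\Theta(y,\omega)$ is within $O(r)$ of $(rz,0)$ for all $y$ in the grid cube of $y_j$. It follows that $r^d\nu(B(z,1))\lesssim r^{d+1}$, which proves \eqref{bessel}. The same argument gives the analogous bound for fixed $j$, with $q_{ij}$ in place of $p_{ij}$.

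Now write $x=x_i+ru$ and $y=y_j+rv$ on $X_i\times Y_j$. Taylor's formula gives
\[
\frac{\xi(x,y)}h+g(y)=\frac{\xi(x_i,y_j)}h+\frac{p_{ij}\cdot u+q_{ij}\cdot v}r+a_i(u)+b_j(v)-c_{ij}(u,v).
\]
Here $a_i$ and $b_j$ are uniformly bounded, $a_i$ does not depend on $j$, and $b_j$ does not depend on $i$. The functions $c_{ij}$ are uniformly bounded on $[-\pi,\pi]^{2d}$ together with all derivatives. We expand $e^{\ii\omega a_i}$ and $e^{\ii\omega b_j}$ in power series, and a smooth cutoff of $e^{-\ii\omega c_{ij}}$ in a Fourier series. For $u,v\in[-1,1]^d$ and $\omega\in\Lambda$ this yields
\[
e^{\ii\omega(a_i+b_j-c_{ij})}=\sum_{k,l\ge0}\ \sum_{m,n\in\mathbb Z^d}C_{ij}^{klmn}(\omega)\;a_i(u)^ke^{\ii m\cdot u}\;b_j(v)^le^{\ii n\cdot v},
\]
where $|C_{ij}^{klmn}|\lesssim R^{k+l}(k!\,l!)^{-1}(1+|m|+|n|)^{-2d-1}$.

We test the operator with $\phi\in L^2(X)$ and insert the Fourier inversion formula for $\kappa$. Apart from this bound on its coefficient, the term with indices $k,l,m,n$ is at most a constant times
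\[
r^{2d}\sum_{i\sim j}\int_\Lambda|\hat F_i(\omega p_{ij}/r)|\,|\hat G_j(\omega q_{ij}/r)|\dd\omega,
\]
where
\[
F_i(u)=(1_{X_i}\phi)(x_i+ru)\,a_i(u)^ke^{\ii m\cdot u},\qquad
G_j(v)=(1_{Y_j}f)(y_j+rv)\,b_j(v)^le^{\ii n\cdot v}.
\]
By the Cauchy--Schwarz inequality and \eqref{bessel}, this is
\[
\lesssim r^{2d+1}\Big(\sum_i\|F_i\|_{L^2}^2\Big)^{1/2}\Big(\sum_j\|G_j\|_{L^2}^2\Big)^{1/2}\le C^{k+l}r^{d+1}\|\phi\|_{L^2}\|f\|_{L^2}.
\]
The sum over $k,l,m,n$ converges, and $r^{d+1}=h^{(d+1)/2}$.
\end{proof}

Let $\alpha$ be the transform of $(\beta,w)$. We call $x_0$ \emph{regular} for $(\beta,w)$ if $\beta$ is $C^{1,1}$ near $\supp w$ and if $\xi_y\ne0$ and $J\ne0$ on $\{x_0\}\times\Sigma_{x_0}$. The condition on $J$ makes sense because the preceding ones imply that $\alpha$ is $C^{1,1}$ near $x_0$.

\begin{proposition}\label{prop:local}
Let $x_0$ be regular for $(\beta,w)$ and let $t\ge0$. If $w\in H^t$ and $\beta\in H^{t+1}$ near $\Sigma_{x_0}$, then $\alpha\in H^s$ near $x_0$ for all $s<t+(d+3)/2$.
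\end{proposition}

\begin{proof}
Choose a closed ball $X$ around $x_0$ and a compact neighborhood $Y$ of $\Sigma_{x_0}$ such that Proposition~\ref{prop:op} applies and such that $w\in H^t$, $\beta\in H^{t+1}$ near $Y$. Let $\chi\in C_c^\infty(\interior Y)$ equal one near $\Sigma_{x_0}$. After shrinking $X$, the function $|\xi|$ is bounded away from zero on $X\times\supp((1-\chi)w)$. So $K_h((1-\chi)w)=O(h^N)$ on $X$ for every $N$.

Fix $0<\epsilon<1/2$ and put $\ell=h^{1-\epsilon}$. Let $w^\flat$ and $\beta^\flat$ be mollifications of $\chi w$ and $\beta$ at scale $\ell$, by a compactly supported kernel with sufficiently many vanishing moments. For small $h$, the function $w^\flat$ is supported in $Y$, and on $Y$
\[
\|\chi w-w^\flat\|_{L^2}\lesssim\ell^t,\qquad\|\beta-\beta^\flat\|_{L^2}\lesssim\ell^{t+1},\qquad\|\beta-\beta^\flat\|_{L^\infty}\lesssim\ell^2=o(h).
\]
Moreover, the derivatives of order $k\ge0$ of $w^\flat$ and of $\nabla\beta^\flat$ are $O(\ell^{-k})$. With $g=(\beta^\flat-\beta)/h$ and $\xi^\flat=\alpha\oplus\beta^\flat-c$ we have
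\[
K_h(\chi w)=K_h(\chi w-w^\flat)-\int_0^1\!\int\kappa'(\xi/h+\tau g)\,g\,w^\flat\dd y\dd\tau+\int\kappa(\xi^\flat/h)\,w^\flat\dd y .
\]
Since $\kappa'\in\mathcal K$, Proposition~\ref{prop:op} bounds the first two terms in $L^2(X)$ by a constant times
\[
h^{(d+1)/2}\big(\ell^t+\ell^{t+1}/h\big)\lesssim h^{(d+1)/2+t-\epsilon(t+1)}.
\]

The third term is a superposition of integrals $\int e^{\ii\omega\xi^\flat/h}w^\flat\dd y$ with $\omega\in\supp\hat\kappa$. As $J\ne0$ implies $\xi_y\ne0$, and $\nabla\beta^\flat\to\nabla\beta$ uniformly, $|\xi_y^\flat|$ is bounded below on $X\times Y$. Each integration by parts in $y$ therefore gains a factor $h/\ell=h^\epsilon$, and this term is $O(h^N)$ for every $N$. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:crit} finishes the proof.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:gain}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $w_1,w_2\in H^t(\RR^d)$ for some $t\ge0$. Then $\alpha$ and $\beta$ belong to $H^s$ near $\Omega_1$ and $\Omega_2$ for all
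\[
s<t+\frac{d+3}2 .
\]
In particular, all $s<d/2+2$ are admissible if the $w_i$ have bounded variation. If $w_i\in C_c^\infty(\RR^d)$, then the dual solutions and the free boundary are $C^\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:curv}, every point of $\Omega_1$ is regular for $(\beta,w_2)$. Suppose that $\alpha,\beta\in H^{t'+1}$ near their domains for some $t'\in[0,t]$, which is true for $t'=0$. Proposition~\ref{prop:local} gives $\alpha,\beta\in H^s$ for all $s<t'+(d+3)/2$. So we may replace $t'$ by $\min(t'+1/2,t)$, and we reach $t'=t$ in finitely many steps.

A bounded function of bounded variation satisfies $\|w(\cdot+z)-w\|_{L^2}^2\lesssim|z|$, and thus lies in $H^t$ for all $t<1/2$. The last claim follows from the Sobolev embedding and the implicit function theorem.
\end{proof}

\section{Singularities of dual solutions}\label{sec:sing}

We now show that these exponents are exact in the standard setting of the regularity theory for transport maps.

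\begin{assumption}\label{A3}
The cost is quadratic, $\Omega_1$ and $\Omega_2$ are convex bodies, and $w_i$ coincides on $\Omega_i$ with a positive function in $C^\infty(\RR^d)$.
\end{assumption}

By Lemma~\ref{lem:small} and Remark~\ref{rem:caff} we have $\eta\to0$ as $\gamma\to0$, so Assumption~\ref{A2} holds for small $\gamma$. We sort the points by how many steps along sections separate them from the boundary. Put $D_i^0=\interior\Omega_i$ and $E_i^0=\Omega_i$, and for $k\ge0$ define
\begin{gather*}
f_1^{k+1}(x)=\max\{\xi(x,y):y\in\Omega_2\setminus D_2^k\},\\
D_1^{k+1}=\{x\in\Omega_1:f_1^{k+1}(x)<0\},\qquad E_1^{k+1}=\{x\in\Omega_1:f_1^{k+1}(x)\le0\}.
\end{gather*}
The objects $f_2^{k+1}$, $D_2^{k+1}$, $E_2^{k+1}$ are defined symmetrically. Thus $x\in D_1^{k+1}$ means $S_x\subset D_2^k$. We also set
\[
s_k=\frac d2+2+k\,\frac{d+1}2,\qquad p_k=1+k\,\frac{d+1}2,
\]
so that $s_k=p_{k+1}+1/2$.

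\begin{lemma}\label{lem:geom}
Under Assumption~\ref{A3} the following holds for small $\gamma$.
\begin{enumerate}
\item For $x\in\Omega_1$, the section $S_x$ is the closure of $P_x$, and $-\xi(x,y)\gtrsim\dist(y,S_x)$ for $y\in\Omega_2\setminus S_x$, uniformly in $x$.
\item For $k\ge0$ we have $E_i^{k+1}\subset D_i^k$, the set $D_i^k$ is open in $\RR^d$, and $S_x\subset E_2^k$ for $x\in E_1^{k+1}$.
\item There is an open set $V\supset\Omega_2$ such that $\xi(x,y)\le f_1^1(x)_+$ for all $x$ near $E_1^1$ and all $y\in V\setminus\interior\Omega_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x_0,y_0)\in\Omega$ be a zero of $\xi$. The barycenter $\bar y$ of $P_{x_0}$ lies in $\interior\Omega_2$. By \eqref{inward}, for $(x,y)$ near $(x_0,y_0)$ the function $\xi(x,\cdot)$ increases at a rate bounded below along an initial piece, of fixed length, of the segment from $y$ to $\bar y$. If $y\in\Omega_2$, this segment stays in $\Omega_2$. Together with compactness of the zero set, this proves the first point.

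If the third point were false, there would be $(x_n,y_n)\to(x_0,y_0)\in E_1^1\times\partial\Omega_2$ with $y_n\notin\interior\Omega_2$ and $\xi(x_n,y_n)>f_1^1(x_n)_+$. Then $\xi(x_0,y_0)=0$. The segment from $y_n$ to $\bar y$ meets $\partial\Omega_2$ at a point $y_n'\to y_0$. Hence $\xi(x_n,y_n)\le\xi(x_n,y_n')\le f_1^1(x_n)$ for large $n$, a contradiction.

For the second point we first show that $f_1^1>0$ on $\partial\Omega_1$. In this step constants are independent of $\gamma$. Let $x\in\partial\Omega_1$ and suppose that the positive maximum of $\xi(x,\cdot)$ on $\Omega_2$ is attained at an interior point $y$. Let $\bar x$ be the $\lambda_1$-barycenter of $P^y$, and let $B>0$ be the mean of $\xi(\cdot,y)$ on $P^y$. From $\xi_y(x,y)=0$ and \eqref{grad} we get $|x-\bar x|\le CB$.

Take an outer unit normal $n$ at $x$ and a fixed ball $B(z,r_0)\subset\Omega_1$, and put $l(x')=n\cdot(x-x')\ge0$. The Lipschitz field
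\[
x'\mapsto l(x')\,\xi(x',y)_+\,w_1(x')\,(z-x')
\]
has nonpositive outward flux through $\partial\Omega_1$. On $P^y$ we have $\xi\le\eta$ and, by \eqref{grad}, $|\xi_x|\le C\eta$. There we also have $\nabla l\cdot(z-x')=l(z)-l(x')\ge r_0-\eta$. The divergence theorem gives
\[
(r_0-\eta)\int_{P^y}\xi(x',y)\dd\lambda_1(x')\le C\eta\int_{P^y}l\dd\lambda_1 .
\]
Thus $(r_0-\eta)B\le C\eta\,l(\bar x)\le C'\eta B$, which is impossible for small $\eta$. So the maximum is attained on $\partial\Omega_2$. This proves $E_i^1\subset D_i^0$.

Suppose now that $E_i^k\subset D_i^{k-1}$, and let $x\in\Omega_1\setminus D_1^k$. There is $y\in S_x\setminus D_2^{k-1}$, and $y$ lies outside the closed set $E_2^k$. By the first point, some $y'\in P_x$ lies outside $E_2^k$ as well, so $f_1^{k+1}(x)>0$. By induction $E_i^{k+1}\subset D_i^k$ for all $k$. The sets $D_i^k$ are relatively open and contained in $\interior\Omega_i$, hence open. Finally, $x\in E_1^{k+1}$ implies $P_x\subset D_2^k$, and taking closures gives $S_x\subset E_2^k$.
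\end{proof}

The next lemma splits $\alpha$ near the edge of each layer into a smoother function and a remainder of one sign. The sign rules out cancellation between singularities.

\begin{lemma}\label{lem:split}
Let Assumption~\ref{A3} hold, let $\gamma$ be small and let $k\ge1$. There is a function $\alpha^k$ that is $C^{1,1}$ near $E_1^k$, belongs to $H^s$ near $E_1^k$ for all $s<s_k$, equals $\alpha$ on $E_1^k$, and satisfies
\begin{equation}\label{lower}
(-1)^{k-1}(\alpha-\alpha^k)\gtrsim(f_1^k)_+^{\,p_k}\qquad\text{near }E_1^k .
\end{equation}
The same holds for $\beta$ with a function $\beta^k$ near $E_2^k$.
\end{lemma}

\begin{proof}
We construct $\alpha^{k+1}$ for $k\ge0$, assuming the claim for $\beta^k$ if $k\ge1$. We may assume $E_1^{k+1}\ne\emptyset$.

If $k=0$, shrink the set $V$ of Lemma~\ref{lem:geom} so that $\beta$ is $C^{1,1}$ on $V$ and $\xi_y\ne0$ at the zeros of $\xi$ in $\Omega_1\times V$. Put $\tilde\beta=\beta$, and let $\tilde w\in C_c^\infty(V)$ be nonnegative and equal to $w_2$ on $\Omega_2$. If $k\ge1$, put $\tilde w=w_2$ and $\tilde\beta=\beta+\chi(\beta^k-\beta)$. Here $0\le\chi\le1$ is smooth, equals one near $E_2^k$, and is supported in a sufficiently small neighborhood of this set.

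In both cases let $\alpha^{k+1}$ be the transform of $(\tilde\beta,\tilde w)$. Put $\tilde\xi=\alpha\oplus\tilde\beta-c$ and
\begin{equation}\label{defect}
e(x)=\int\big(\tilde\xi(x,y)_+\tilde w(y)-\xi(x,y)_+w_2(y)\big)\dd y .
\end{equation}
The integrand, multiplied by $(-1)^k$, is nonnegative everywhere. By the definition of the transforms,
\[
e=\int\big[(\alpha\oplus\tilde\beta-c)_+-(\alpha^{k+1}\oplus\tilde\beta-c)_+\big]\tilde w\dd y .
\]
Therefore
\begin{equation}\label{compare}
(-1)^k(\alpha-\alpha^{k+1})\gtrsim|e| .
\end{equation}

\emph{Regularity.} Let $x\in E_1^{k+1}$. We claim that $\tilde\xi(x,\cdot)<0$ on $\supp\tilde w\setminus S_x$. For $k=0$, Lemma~\ref{lem:geom} gives $\xi(x,\cdot)\le0$ on the open set $V\setminus\Omega_2$. A zero in this set would be a critical point, which is excluded. For $k\ge1$, the $C^{1,1}$ function $\beta^k-\beta$ has one sign and vanishes on $E_2^k$, so its gradient vanishes there too. Hence $|\tilde\beta-\beta|\lesssim\chi\dist(\cdot,E_2^k)^2$, with a constant independent of $\chi$. Since $S_x\subset E_2^k$, the claim follows from the first point of Lemma~\ref{lem:geom} if $\supp\chi$ is close enough to $E_2^k$.

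On $S_x$ we have $\tilde w=w_2$, $\tilde\beta=\beta$ and $\nabla\tilde\beta=\nabla\beta$. It follows that $\alpha^{k+1}(x)=\alpha(x)$. By Lemma~\ref{lem:basic}, $\alpha^{k+1}$ is $C^{1,1}$ near $x$ and $\nabla\alpha^{k+1}(x)=\nabla\alpha(x)$. So $x$ is regular for $(\tilde\beta,\tilde w)$. Near $E_2^k$ the weight $\tilde w$ is smooth and $\tilde\beta\in H^s$ for all $s<s_k$; for $k=0$ this is Theorem~\ref{thm:gain}. Proposition~\ref{prop:local} gives $\alpha^{k+1}\in H^s$ near $x$ for all $s<s_k-1+(d+3)/2=s_{k+1}$.

\emph{Lower bound.} Let $x$ be close to $E_1^{k+1}$ with $t=f_1^{k+1}(x)>0$, and let $y^*\in\Omega_2\setminus D_2^k$ attain this maximum. By compactness, $t$ is small and $y^*$ is close to $E_2^k$. In particular $\xi_y(x,y^*)\ne0$.

We define an auxiliary function $g$. If $k=0$, let $g(y)=n\cdot(y-y^*)$ with an outer unit normal $n$ of $\Omega_2$ at $y^*$. If $k\ge1$, let $g=\xi(x^*,\cdot)$, where $x^*\in\Omega_1\setminus D_1^{k-1}$ attains $f_2^k(y^*)\ge0$; then $f_2^k\ge g$ and $y^*\in\interior\Omega_2$. In both cases $y^*$ is a local maximum point of $\xi(x,\cdot)$ on $\{g\ge0\}$. For $k=0$ this is the third point of Lemma~\ref{lem:geom}.

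As $\xi_y(x,y^*)\ne0$, we must have $g(y^*)=0$. Hence $|\nabla g(y^*)|\gtrsim1$, and $\xi_y(x,y^*)$ is parallel to $n=\nabla g(y^*)/|\nabla g(y^*)|$. Both $g$ and $\xi(x,\cdot)$ are uniformly $C^{1,1}$. For a small fixed $\epsilon>0$ we therefore have $\xi(x,\cdot)\ge t/2$ and $g\gtrsim t$ on
\[
Q=\{y^*+un+v:\ \epsilon t\le u\le2\epsilon t,\ v\perp n,\ |v|^2\le\epsilon^2t\},
\]
and $|Q|\gtrsim t^{(d+1)/2}$.

If $k=0$, then $Q$ lies outside $\Omega_2$, and the integrand in \eqref{defect} is $\gtrsim t=t^{p_0}$ on $Q$. If $k\ge1$, then \eqref{lower} for $\beta^k$ gives $|\tilde\beta-\beta|\gtrsim t^{p_k}$ on $Q$, so the integrand has modulus $\gtrsim\min(t,t^{p_k})=t^{p_k}$ there. Since the integrand does not change sign,
\[
|e(x)|\gtrsim t^{p_k+(d+1)/2}=t^{p_{k+1}}.
\]
Together with \eqref{compare}, this is \eqref{lower} for $k+1$.
\end{proof}

\begin{theorem}[Optimal regularity]\label{thm:main}
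Let Assumptions~\ref{A1} and~\ref{A3} hold. There is $\gamma_0>0$ such that the following is true for $0<\gamma<\gamma_0$, and likewise for $\beta$.
\begin{enumerate}
\item We have $\alpha\in H^s(\interior\Omega_1)$ if and only if $s<d/2+2$.
\item For every $k\ge0$ we have $\alpha\in H^s_\loc(D_1^k)$ for all $s<s_k$, and $\alpha$ does not belong to $H^{s_k}$ near any point of $\partial D_1^{k+1}\subset D_1^k$.
\end{enumerate}
Furthermore, let a closed ball in $\interior\Omega_1$ and an integer $n$ be given. For all sufficiently small $\gamma$, the function $\alpha$ is $C^n$ on this ball, but not $C^\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:gain} gives $\alpha\in H^s$ near $\Omega_1$ for $s<s_0$. If $x\in D_1^{k+1}$, then $\Sigma_x\subset D_2^k$, where $w_2$ is smooth. Proposition~\ref{prop:local} and induction on $k$ give the regularity in the second point.

Let $x_0\in\partial D_1^{k+1}$ and write $f=f_1^{k+1}$. Then $x_0\in E_1^{k+1}$ and $f(x_0)=0$. The set of points near which $\alpha$ is not $H^{s_k}$ is closed. The points of $\partial D_1^{k+1}$ that lie on the boundary of an open ball contained in $D_1^{k+1}$ are dense in $\partial D_1^{k+1}$. So we may assume that $x_0$ is such a point. Let $\nu$ be the outer unit normal of the ball at $x_0$.

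If $y$ attains the maximum $f(x_0)$, then $\xi(\cdot,y)$ is negative in the ball and vanishes at $x_0$. Its gradient at $x_0$ is nonzero, hence a positive multiple of $\nu$. By compactness,
\[
f(x+\tau\nu)-f(x)\gtrsim\tau
\]
for $x$ near $x_0$ and small $\tau>0$. Thus, near $x_0$, the function $f$ changes sign exactly once on each nearby line in direction $\nu$. By Lemma~\ref{lem:split}, the function $\phi=\alpha-\alpha^{k+1}$ vanishes before this point, and $|\phi|\gtrsim\tau^{p_{k+1}}$ at distance $\tau$ after it.

Take an integer $N>s_k$ and consider the $N$-th backward difference of $\phi$ with step $\delta\nu$. It coincides with $\phi$ at the points with $\delta/2\le\tau\le\delta$, which form a set of measure $\gtrsim\delta$. Its $L^2$ norm on any fixed neighborhood of $x_0$ is therefore $\gtrsim\delta^{p_{k+1}+1/2}=\delta^{s_k}$. For a function in $H^{s_k}$, this norm is $o(\delta^{s_k})$ by Plancherel's theorem and dominated convergence. So $\phi\notin H^{s_k}$ near $x_0$. Since $\alpha^{k+1}\in H^{s_k}$ near $x_0$, the second point is proved.

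Next, for every $k$, every compact subset of $\interior\Omega_i$ lies in $D_i^k$ for small $\gamma$. It suffices to check this along the subsequences of Lemma~\ref{lem:small}. By invariance of domain, $T$ maps $\interior\Omega_1$ onto $\interior\Omega_2$. So the sections over a compact subset of one interior eventually lie in a fixed compact subset of the other, and the claim follows by induction on $k$. In particular $D_1^1\ne\emptyset$ for small $\gamma$, which completes the first point. The Sobolev embedding gives the $C^n$ regularity on a given ball.

It remains to find a singular point in that ball. The set $D_i^\infty=\bigcap_kD_i^k=\bigcap_kE_i^k$ is compact. It is also open. Indeed, if $x\in D_1^\infty$ and $y\in P_x$, then $y\in D_2^\infty$, and $S^y\subset D_1^\infty$ contains a neighborhood of $x$. Hence $D_i^\infty$ is empty.

For small $\gamma$, the center $x$ of the ball thus lies in $D_1^k\setminus D_1^{k+1}$ for some $k\ge1$. There are $y\in S_x\setminus D_2^k$ and $x'\in S^y\setminus D_1^{k-1}$. The segment from $x$ to $x'$ meets $\partial D_1^k$ and has length at most $\eta$. It lies inside the ball when $\gamma$ is small, and the second point applies.
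\end{proof}

\begin{remark}
For $d=1$ we get $s_0=5/2$, in agreement with the jump of the second derivative found in \cite{GN1d}. In any dimension, the theorem shows that the free boundary is a $C^n$ hypersurface in $D_1^k\times D_2^k$ for all integers $n<2+k(d+1)/2$.
\end{remark}

\section{Discretization and an example}\label{sec:disc}

\subsection{Ansatz functions of higher order}

The piecewise constant ansatz functions used in \cite{LMM} approximate a Lipschitz function at the rate $N^{-1/d}$ on $N$ cells. Our results show that higher order ansatz functions do much better. The dual objective is
\[
\Phi(a,b)=\tfrac12\|(a\oplus b-c)_+\|_{L^2(\lambda_1\otimes\lambda_2)}^2-\gamma\int a\rho_1\dd\lambda_1-\gamma\int b\rho_2\dd\lambda_2 .
\]
Fix $s>0$. Let $V_N$ be the space of piecewise polynomials of degree at most $\lceil s\rceil$ on a uniform grid with $N$ cells in a cube that contains $\Omega_1\cup\Omega_2$.

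\begin{corollary}
Let Assumption~\ref{A1} hold. Suppose either that $\det c_{xy}\ne0$ on $\Omega$ and $s<d/2+1$, or that Assumption~\ref{A2} holds, the $w_i$ have bounded variation and $s<d/2+2$. Let $(\alpha_N,\beta_N)$ minimize $\Phi$ over $V_N\times V_N$ up to the tolerance $N^{-2s/d}$, and put $\pi_N=(\alpha_N\oplus\beta_N-c)_+/\gamma$. Then
\[
\|\pi_N-\pi\|_{L^2(\lambda_1\otimes\lambda_2)}\lesssim N^{-s/d},\qquad0\le\Phi(\alpha_N,\beta_N)-\Phi(\alpha,\beta)\lesssim N^{-2s/d}.
\]
\end{corollary}

\begin{proof}
For $\zeta=a\oplus b-c$, the system \eqref{system} gives
\[
\Phi(a,b)-\Phi(\alpha,\beta)=\int\Big(\tfrac12\zeta_+^2-\tfrac12\xi_+^2-\xi_+(\zeta-\xi)\Big)\dd(\lambda_1\otimes\lambda_2).
\]
The integrand lies between $\frac12(\zeta_+-\xi_+)^2$ and $\frac12(\zeta-\xi)^2$. By Theorem~\ref{thm:general} or~\ref{thm:gain}, the dual solutions agree on $\Omega_i$ with functions in $H^s(\RR^d)$. Their $L^2$ projections onto $V_N$ have error $O(N^{-s/d})$. Apply the upper bound to these projections and the lower bound to $(\alpha_N,\beta_N)$.
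\end{proof}

In both cases $s/d>1/2$ is admissible in every dimension. The estimate concerns the number of unknowns and does not account for the quadrature of $\Phi$.

\subsection{A dual solution with a conical point}

Theorem~\ref{thm:general} does not use any smoothness of the second marginal. In this generality its exponent cannot be improved, even for the quadratic cost on balls.

Let $\Omega_1$ and $\Omega_2$ be the closed balls around $0$ with radii $1/2$ and $1$, and let $w_i=1_{\Omega_i}$. For $0<a<1$ let $B_a$ be the ball of radius $a$ around $0$, and let $\vartheta\in(0,1)$ solve
\[
\vartheta|B_a|=\int_{a<|y|<1}(y_1-\vartheta)_+\dd y .
\]
Since $\vartheta\to0$ as $a\to1$, we can fix $a$ with $\vartheta<a$. Put
\[
\alpha(x)=\tfrac12|x|^2-\vartheta|x|,\qquad\beta(y)=\tfrac12|y|^2+1_{B_a}(y),
\]
so that $\xi(x,y)=x\cdot y-\vartheta|x|+1_{B_a}(y)$. This is positive on $\Omega_1\times B_a$, and for $x\in\Omega_1$
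\[
\int_{\Omega_2}\xi(x,y)_+\dd y=|B_a|(1-\vartheta|x|)+\vartheta|x|\,|B_a|=|B_a| .
\]
Thus \eqref{system} holds with $\rho_1=1/|\Omega_1|$, $\gamma=|B_a|\,|\Omega_1|$ and $\rho_2=\gamma^{-1}\int_{\Omega_1}\xi_+\dd x$. The density $\rho_2$ is bounded, and it is bounded away from zero because $\vartheta<a$. So the data satisfy the standing assumptions of \cite{LMM}. However, $|x|$ does not belong to $H^{d/2+1}$ near the origin, and neither does $\alpha$.

\section{Conclusion}

We determined the Sobolev regularity of dual solutions in quadratically regularized optimal transport. Sparsity does limit smoothness, but the limit is $d/2+2$ derivatives in $L^2$. Under Assumption~\ref{A2} the limit comes from the jump of the weights at the boundary. For the quadratic cost on convex domains, we saw that the resulting singularity travels inwards along the sections of the support and weakens by $(d+1)/2$ derivatives at each step.

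Several questions remain. Our constants depend on $\gamma$, and we did not study how the higher norms behave as $\gamma\to0$. Lemma~\ref{lem:split} shows that the H\"older exponent cannot exceed $(d+3)/2$, but we have not proved that this value is reached. Finally, we do not know the optimal exponent for smooth marginals when the cost violates the Ma--Trudinger--Wang condition.

\end{document}
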